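# Optimistic Double Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning explores efficiently when its action values are made optimistic. We show that Double Q-learning does not, if it acts on the average of its two tables. For a broad class of initial values, learning rates and vanishing bonuses, there is a deterministic three-state problem in which the algorithm abandons the optimal action forever with constant probability. Even when tuned to the number of episodes $K$, its best worst-case regret in this class is $K^{2/3}$ up to logarithms. The cause is that greedy sampling ties the errors of the two tables together. We then give a different rule for choosing actions, under which the unchanged update attains the $\sqrt K$ and logarithmic regret bounds of optimistic Q-learning, up to an additive term polylogarithmic in $K$.

## 1 Introduction

Double Q-learning was introduced by van Hasselt [1] to avoid the overestimations of Q-learning. One table selects the action in the next state and a second table supplies its value. Efficient exploration, however, usually relies on overestimating on purpose. It is argued in [1, Section 5] that the two issues can be treated separately, since high initial values keep rarely tried actions attractive. We show that they cannot, and how to reconcile them.

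We consider episodic Markov Decision Processes (MDPs) with $H$ steps, at most $S$ states and $A$ actions per step, and rewards in $[0,1]$. The optimal values are $Q_h^*$ and $V_h^*$, and $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. The *regret* is the expected reward lost to an optimal policy in $K$ episodes. It equals the expected sum of the gaps of all chosen actions.

There are two tables, $Q^{\mathsf A}$ and $Q^{\mathsf B}$. All entries start at $q$, except that values at step $H+1$ are zero. If table $X$ is updated on a transition $(s,a,r,s')$ and $Y$ is the other table, then

$$
\begin{aligned}
a^*&=\arg\max_{a'}Q^X_{h+1}(s',a'),\qquad y=\min\{H,\ r+Q^Y_{h+1}(s',a^*)\},\\
Q^X_h(s,a)&\leftarrow(1-\alpha_n)Q^X_h(s,a)+\alpha_n(y+b_n).
\end{aligned}\tag{1}
$$

Here $n$ counts the updates of this entry, $b_n$ is an exploration bonus, and ties are broken in a fixed order. The target $y$ is capped, as is usual in optimistic Q-learning [6]. We call the tuning $(q,\alpha_n,b_n)$ *regular*, with parameter $\kappa\in(0,1)$, if

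- **(R1)** $b_1\ge b_2\ge\dots\ge0$ and $q\ge H+b_1$;
- **(R2)** $\alpha_n\in(0,1]$ and $1/\alpha_{n+1}\le1/\alpha_n+1$;
- **(R3)** for every $n$, either $\alpha_n\le1-\kappa$ or $b_n\ge H$.

Thus the start is optimistic, old targets never outweigh newer ones, and no single update erases all optimism. Constant learning rates below one with arbitrarily high initial values are regular. So are linear and polynomial rates with confidence bonuses. So is the tuning of [6] after raising $q$, which there affects only entries that were never updated.

For Q-learning, optimism is well understood. It has been analyzed through initial values [3, 4], delayed updates [5] and bonuses. Bonuses give regret $\tilde O(\sqrt{H^5SAK})$ [6], and logarithmic regret in a fixed MDP [7]. The analyses of Double Q-learning that we know [1, 8–11] assume that every action keeps being sampled, so they do not address exploration. The closest negative result is by Ren et al. [12]. They find suboptimal fixed points in a model where independent noise of fixed size is added to the tables at every iteration. We add no noise, and our failure comes from a dependence created by the algorithm itself.

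**Contributions** To our knowledge, these are the first regret bounds for Double Q-learning.

1. Acting greedily on the average of the tables, the combination used in [1, 2], has linear regret in some MDP for every regular tuning with vanishing bonuses. No regular tuning does better than $(K/\ln K)^{2/3}$, even in deterministic MDPs, where Q-learning can have bounded regret (Theorem 1).
2. The exponent $2/3$ is attained in all MDPs, so it is exact (Theorem 2).
3. The same update attains regret $\tilde O(\sqrt{H^5SAK})$, plus a lower-order term, if the two tables take turns choosing the actions in a suitable way (Theorem 3).

Section 2 examines how greedy sampling affects the single and the double estimator. Section 3 gives the algorithm and the three theorems. Section 4 treats two examples, and Sections 5 and 6 discuss the results and open questions.

## 2 Estimating the Maximum under Greedy Sampling

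After $n$ updates with targets $y_1,\dots,y_n$, an entry equals

$$
\beta_n+\sum_{i\le n}w_{n,i}\,y_i,\qquad w_{n,i}=\alpha_i\prod_{j=i+1}^n(1-\alpha_j),\tag{2}
$$

where $\beta_0=q$ and $\beta_n=(1-\alpha_n)\beta_{n-1}+\alpha_nb_n$. By (R2), $w_{n,i}$ is nondecreasing in $i$, and $W_n=\sum_iw_{n,i}$ increases to one.

If every target equals $y\in[0,H]$, the entry is

$$F_y(n)=\beta_n+W_ny.$$

Induction with (R1) gives $F_y(n-1)\ge F_y(n)\ge y+b_n$. In particular, $\beta_n$ is nonincreasing and $\beta_n\ge b_n$.

For $\alpha_n=(H+1)/(H+n)$ and $n\ge1$ we will use

$$
W_n=1,\qquad w_{n,i}\le\alpha_n\le\frac{2H}n,\qquad\sum_{n\ge i}w_{n,i}=1+\frac1H,\qquad\sum_i\frac{w_{n,i}}i\le\frac2n,\qquad\sum_i\frac{w_{n,i}}{\sqrt i}\le\frac2{\sqrt n}.\tag{3}
$$

The third fact is from [6, Lemma 4.1]. The fourth follows by induction on $n$, and the fifth follows from it by Jensen's inequality.

### 2.1 The Single Estimator

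A greedy learner stops sampling an action as soon as its entry ceases to be maximal. The entries in a state are therefore nearly level, however different the true values are. This property of index policies is familiar from bandit theory [15]. It makes *every* entry nearly an upper bound on the value of the *best* action.

**Lemma 1.** *Suppose that an entry was maximal in its table and state just before its $n$th update, and that this maximum was at least $v$. After the update the entry is at least $(1-\alpha_n)v$.*

*Proof.* The target and the bonus in (1) are nonnegative. $\square$

### 2.2 The Double Estimator

If the learner is greedy on the average of two tables, only the averages are levelled. An action that is too high in one table must then be too low in the other. The double estimator selects it for the first reason and evaluates it with the second entry.

**Lemma 2.** *Consider a state with two actions, good and bad. Let $d>0$ and $z\ge0$. Suppose that both entries of good lie in $[\theta,\theta+z]$, and that*

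$$Q^{\mathsf A}(\mathrm{bad})\ge\theta+d,\qquad Q^{\mathsf A}(\mathrm{bad})+Q^{\mathsf B}(\mathrm{bad})\le2\theta+2z.$$

*If $a^*$ maximizes $Q^{\mathsf A}$ and $b^*$ maximizes $Q^{\mathsf B}$, then $Q^{\mathsf B}(a^*)\le\theta-d+2z$ and $Q^{\mathsf A}(b^*)\le\theta+2z$.*

*Proof.* If $a^*$ is bad, subtract the two displayed inequalities. If $a^*$ is good, then $z\ge d$, so $Q^{\mathsf B}(a^*)\le\theta+z\le\theta-d+2z$. If $b^*$ is good, the second claim is immediate. If $b^*$ is bad, then $Q^{\mathsf B}(\mathrm{bad})\ge\theta$, and the claim follows from the bound on the sum. $\square$

More samples of the good action reduce $z$. They leave $d$ unchanged, because $d$ belongs to an action that is no longer sampled.

## 3 Optimistic Double Q-learning

Algorithm 1 shows two ways to run update (1). In both, the tables learn from disjoint sets of transitions, and the choice of table does not depend on the outcome of the current action.

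**Algorithm 1** One episode of optimistic Double Q-learning

1. Draw $X\in\{\mathsf A,\mathsf B\}$ uniformly.
2. For $h=1,\dots,H$, in the current state $s$, follow one of these rules.
   - **Averaging.** Take $a=\arg\max_{a'}(Q_h^{\mathsf A}+Q_h^{\mathsf B})(s,a')$. Redraw $X$ with a fair coin and update table $X$ by (1).
   - **Hand-over.** Take $a=\arg\max_{a'}Q_h^X(s,a')$ and update table $X$ by (1). With probability $1-1/(4H)$, switch $X$ to the other table.

### 3.1 Failure of Averaging

In this subsection $H=2$. We use the following deterministic MDP, which we call a *fork*. In the start state $s$, action 1 leads to $u$ and action 2 leads to $v$, both without reward. In $u$, the good action pays $\mu$ and the bad action pays $0$. In $v$, both actions pay $\mu'<\mu$.

Fix a run length $K\le\infty$, reading quantities at $\infty$ as limits. For $n\le K$ define

$$
L=\beta_K,\qquad W=W_K,\qquad e_n=\min\{2,\beta_n-L\},\qquad m=\min\{n:e_n\le\kappa/24\}.
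$$

So $m$ is roughly the number of updates after which most of the optimism is gone.

**Lemma 3.** *Use averaging with a regular tuning such that $L\le7/4$ and $W\ge1/2$. Suppose that a positive integer $N\le K$ satisfies*

$$
\Lambda:=\sum_{n<N}e_n\le10^{-7}\kappa^2N/\sqrt m.\tag{4}
$$

*Then there is a fork with $\mu-\mu'\ge\kappa/(600\sqrt m)$ in which, with probability at least $p_0$, action 1 is taken at most $N$ times in $K$ episodes. Here $p_0>0$ is an absolute constant.*

*Proof.* Since $e_n>\kappa/24$ for $n<m$, condition (4) forces $m<N$, and then $m\le24\Lambda/\kappa$. Since $e_0\ge1/4$, it also forces $N\ge8$.

*Choice of the rewards.* Let $l\ge1$ be the first index with $e_l<1/4$, so that $l\le m<K$. We have $b_l\le\beta_l<2$, so (R3) gives $\alpha_l\le1-\kappa$. By (R2), $\alpha_{l+1}\ge\alpha_l/2$. Therefore

$$
e_l\ge\beta_l-\beta_{l+1}\ge\alpha_{l+1}(\beta_l-b_l)\ge\tfrac12(1-\alpha_l)(\beta_{l-1}-\beta_l)\ge\tfrac\kappa2\left(\tfrac14-e_l\right).
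$$

Hence $e_l\ge\kappa/12$ and $\beta_l-\beta_m\ge\kappa/24$.

The map $n\mapsto n+\lceil\sqrt n\rceil$ raises $\sqrt n$ by at least $1/3$. Starting from $l$, it reaches or passes $m$ in at most $3\sqrt m$ steps. So there are $l\le i<j\le m$ with $j\le i+\lceil\sqrt i\rceil$ and $\beta_i-\beta_j\ge\kappa/(72\sqrt m)$. Put

$$
d=\frac\kappa{150\sqrt m},\qquad\theta=\beta_i-d,\qquad\mu=\frac{\theta-L}W,\qquad\mu'=\mu-\frac d{4W}.
$$

Then $\beta_i+\beta_j<2\theta$ and $d<\theta-L<1/4$. Thus $\theta<2$ and $0<\mu'<\mu\le1/2$. Throughout the run, the entries of the good action are at least $F_\mu(K)=\theta$, and the entries in $v$ are at least $\theta-d/4$.

*The event.* Draw in advance a sequence of coins for each state-action pair, to be used at its successive visits. Let $\nu(k)$ be the smaller of the two counts among the first $k$ coins of the good action. Consider three independent events.

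- For the bad action, the $j$th $\mathsf B$ precedes the $i$th $\mathsf A$, and the latter is among the first $6m$ coins.
- For the good action, $\sum_{k<N}e_{\nu(k)}\le8\Lambda$.
- For $(s,1)$, each table receives at least $N/4$ of the first $N$ coins.

The $j$th $\mathsf B$ comes first exactly when at least $j$ of the first $i+j-1$ coins are $\mathsf B$. This has positive probability for every $i$. Since $j\le i+\lceil\sqrt i\rceil$, the central limit theorem bounds that probability away from zero uniformly in $i$. Given these coins, the $i$th $\mathsf A$ arrives within $4i$ further coins with probability at least $1/2$, by Markov's inequality.

Each count stays at a given value for two coins on average. The sum in the second event thus has mean at most $4\Lambda$, so this event has probability at least $1/2$. So does the third, by Chebyshev's inequality. We now assume all three events.

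*The targets.* If the bad action receives its $i$th $\mathsf A$-update, its entries sum to at most $\beta_i+\beta_j<2\theta$, and it is never chosen again. It is therefore chosen at most $6m$ times, and $Q^{\mathsf A}(u,\mathrm{bad})\ge\theta+d$ throughout.

Let $z_t=2$ for $t\le6m$ and $z_t=e_{\nu(t-6m-1)}$ for $t>6m$. At the $t$th use of $(s,1)$, the two possible targets satisfy

$$
y_t^{\mathsf A}\le\theta-d+2z_t,\qquad y_t^{\mathsf B}\le\theta+2z_t.\tag{5}
$$

If $z_t=2$, this follows from the cap. Otherwise, consider the last of the first $t$ visits to $u$ at which good is chosen. It had been chosen at least $t-6m-1$ times before, so its entries were at most $\theta+z_t$. As it was greedy, the entries of bad summed to at most $2\theta+2z_t$. Entries in $u$ never increase, so Lemma 2 applies at visit $t$.

*The start state.* We have $Z:=\sum_{t\le N}z_t\le12m+8\Lambda\le296\Lambda/\kappa$. Suppose that $(s,1)$ has been used $N$ times, and consider a table with $n\ge N/4$ of these updates. Its weights are nondecreasing and $z_t$ is nonincreasing. By Chebyshev's sum inequality, its weighted sum of the $z_t$ is at most $Z/n\le4Z/N$. Also $F_y(n)-F_y(K)\le\beta_n-L\le4\Lambda/N$ for $y\ge0$.

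By (2), (4) and (5), the average of the two entries of $(s,1)$ is at most

$$
F_{\theta-d/2}(K)+\frac{4\Lambda+8Z}N<F_{\theta-d/2}(K)+\frac d8\le F_{\theta-d/4}(K).
$$

Every target of $(s,2)$ is at least $\theta-d/4$, so its entries never fall below the right-hand side. Action 1 is not taken again. $\square$

Let $R(K)$ be the supremum of the regret of averaging over deterministic MDPs with $H=2$, three states and two actions.

**Theorem 1.** *For every regular tuning the following hold, with constants $c,C>0$ that depend only on $\kappa$.*

1. *If $b_n\to0$, there is a fork in which, with probability at least $p_0$, the optimal first action is taken only finitely often.*
2. *If $\alpha_n=3/(n+2)$ and $b_n\le B/\sqrt n$ with $B\ge1$, then $R(K)\ge cK/B$ for $K\ge CB^4$.*
3. *$R(K)\ge c\,(K/\ln K)^{2/3}$ for $K\ge C$, even if the tuning depends on $K$.*

For the learning rates and bonuses of [6], the second claim gives regret $\Omega(K/\sqrt{\ln K})$.

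*Proof.* For the first claim, take $K=\infty$. Then $L=0$, $W=1$ and $e_n\to0$, so (4) holds for large $N$.

For the second, (3) gives $\beta_n\le2B/\sqrt n$ for $n\ge1$. Hence $m=O(B^2)$ and $\Lambda\le2+4B\sqrt N$. Lemma 3 applies with some $N=O(B^4)$, and $N\le K/2$ if $C$ is large.

For the third, write $R=R(K)$, and define $L,W,e_n,m$ for the shorter run length $K'=\lfloor K/8\rfloor$. We first show that

$$
n<K',\quad\Delta\in[0,1],\quad\beta_n>L+W\Delta\quad\Longrightarrow\quad R\ge(n+1)\Delta/2.\tag{6}
$$

Let both first actions lead to $u$, with rewards $\Delta$ and $0$ there. With probability at least $1/2$, each table receives at least $K'$ of the first $\lceil K/2\rceil$ coins of the good action. After that many plays its entries are at most $L+W\Delta$. If the bad action were chosen at most $n$ times, its entries would stay at least $\beta_n$. The good action could then not be chosen again, which leaves fewer than $K$ episodes in total. This proves (6).

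*Suppose $W<1/2$.* Let $n=\lfloor K'/2\rfloor$. Since the weights are nondecreasing,

$$W-W_n=(1-W_n)\sum_{i>n}w_{K',i}\ge W/4.$$

The inequality $F_2(n)\ge F_2(K')$ then gives $\beta_n\ge L+W/2$. By (6) with $\Delta=1/4$, we get $R\ge K'/16$.

*Suppose $W\ge1/2$ and $L>7/4$.* Let both actions in $u$ pay $1$ and both in $v$ pay $1/2$, or the reverse. For $K'$ episodes every target in the start state equals the cap $2$. The first actions have the same distribution in both MDPs, so $R\ge K'/4$.

*Suppose $W\ge1/2$ and $L\le7/4$.* By (6) with $\Delta=e_n/3$, we have $(n+1)e_n\le6R$ for all $n<K'$. With $N=\lfloor K'/2\rfloor$ this gives

$$m\le144R/\kappa,\qquad\Lambda\le6R(1+\ln K).$$

If (4) fails, these bounds give $R^{3/2}\ln K\ge cK$. If (4) holds, Lemma 3 gives $R\ge cK/\sqrt m$, and hence $R^{3/2}\ge cK$ with a smaller $c$. $\square$

### 3.2 The Best Rate for Averaging

From now on $H$ is arbitrary and $\iota=4\ln(2SAHK)$. We write $g_h^k$ for the gap of the action chosen at step $h$ of episode $k$.

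**Theorem 2.** *Let $K\ge SA$, $q=H$, $b_n=0$ and $\alpha_n=\alpha=\frac12(SA/K)^{2/3}$. This tuning is regular, and in every MDP averaging has regret $O(H^3(SA)^{1/3}K^{2/3}\sqrt\iota)$.*

*Proof.* All entries stay in $[0,H]$. Let $D=Q^{\mathsf A}-Q^{\mathsf B}$, $\bar Q=(Q^{\mathsf A}+Q^{\mathsf B})/2$, $\bar V=\max_a\bar Q$ and $\omega=\alpha/2$. At a visit, let $y^{\mathsf A}$ and $y^{\mathsf B}$ be the two possible targets and $\bar y$ their average. Let $u^X=y^X-Q^X$, and let $\xi=\pm1$ be the coin. The visited pair changes by

$$
\begin{aligned}
D&\leftarrow(1-\omega)D+\omega\left[y^{\mathsf A}-y^{\mathsf B}+\xi(u^{\mathsf A}+u^{\mathsf B})\right],\\
\bar Q&\leftarrow(1-\omega)\bar Q+\omega\left[\bar y+\xi(u^{\mathsf A}-u^{\mathsf B})/2\right].
\end{aligned}
$$

The terms $\xi(u^{\mathsf A}+u^{\mathsf B})$ and $\xi(u^{\mathsf A}-u^{\mathsf B})/2+r+V^*_{h+1}(s')-Q^*_h(s,a)$ are martingale differences bounded by $2H$. After $n$ visits they carry weights $\omega_{n,i}=\omega(1-\omega)^{n-i}$, whose squares sum to at most $\omega$. By Azuma's inequality and a union bound, with probability at least $1-1/K$ all these weighted sums are at most $\eta=2H\sqrt{\alpha\iota}$ in absolute value. We work on this event. Its complement adds at most $H^2$ to the regret.

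If $a^*$ and $b^*$ maximize $Q^{\mathsf A}$ and $Q^{\mathsf B}$ in $s'$, then

$$-D(s',a^*)\le Q^{\mathsf B}(s',a^*)-Q^{\mathsf A}(s',b^*)\le-D(s',b^*).$$

Backward induction on $h$ therefore gives $|D|\le H\eta$ everywhere. It follows that

$$r+\min\{\bar V,V^*\}(s')-2H\eta\le\bar y\le r+\bar V(s')+2H\eta.$$

A second backward induction gives $\bar Q\ge Q^*-\zeta$, where $\zeta=3H^2\eta$.

Let $\phi_h^k=(\bar V_h-V_h^*)(s_h^k)+\zeta\ge0$, evaluated at the start of episode $k$. If the chosen pair was visited before in episodes $k_1,\dots,k_n$, then

$$
\phi_h^k+g_h^k=(\bar Q_h-Q_h^*)(s_h^k,a_h^k)+\zeta\le(H+\zeta)(1-\omega)^n+3H\eta+\sum_i\omega_{n,i}\,\phi_{h+1}^{k_i}.
$$

Sum over $k$ and $h$. Since $\sum_{n\ge i}\omega_{n,i}=1$ and $\phi^k_{H+1}=\zeta$, we obtain

$$\sum_{k,h}g_h^k\le H(H+\zeta)SA/\omega+2\zeta K.$$

If $\zeta\le H$, substituting $\alpha$ gives the claim. Otherwise the claim follows from the trivial bound $HK\le\zeta K$. $\square$

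For Q-learning in a deterministic MDP, the last part of this argument holds with $\eta=0$ and $\omega=\alpha$. With $\alpha=1/2$ its regret is at most $2H^2SA$ for every $K$.

### 3.3 Efficient Exploration by Hand-over

Under the hand-over rule each table is sampled greedily on its own values, so Lemma 1 applies to both. The table that supplied a value usually acts next, which corrects its overestimates. The table that selected $a^*$ sometimes acts again, which corrects a poor selection.

Choosing a table before acting also occurs in Bootstrapped DQN [17], where one table acts for a whole episode. Our proof uses the error recursion of [6] and the clipping idea of [16]. The new difficulty is that individual targets need not be optimistic. We show that their total shortfall is only polylogarithmic in $K$.

**Theorem 3.** *Let $\alpha_n=(H+1)/(H+n)$, $q=H+b_1$ and*

$$b_n=2\sigma_n+2\lambda/n,\qquad\sigma_n=\sqrt{H^3\iota/n},\qquad\lambda=C\,SAH^6\iota^2,$$

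*where $C$ is a sufficiently large absolute constant. In every MDP the hand-over rule has regret*

$$O\left(\sqrt{H^5SAK\iota}+S^2A^2H^7\iota^3\right).$$

*If every positive gap is at least $\Delta\in(0,H]$, the regret is also $O(SAH^6\iota/\Delta+S^2A^2H^8\iota^3)$.*

By Theorem 1, averaging with this same tuning has regret at least $K/\mathrm{polylog}\,K$ in a fork.

*Proof.* At step $h$ of episode $k$, let $X$ be the acting table and $Y$ the other, both evaluated at the start of the episode. Write $V^X=\max_aQ^X$, and for the transition $(s,a,r,s')$ define

$$
\begin{aligned}
E_h^k&=\min\{H,Q_h^X(s,a)\}-Q_h^*(s,a),&\phi_h^k&=E_h^k-g_h^k,\\
\chi_h^k&=\left(\min\{H,V^Y_{h+1}(s')\}-V^*_{h+1}(s')\right)_+,&\delta_h^k&=\left(V^*_{h+1}(s')-Q^Y_{h+1}(s',a^*)\right)_+.
\end{aligned}
$$

Set $\phi^k_{H+1}=0$. If the tables switch after step $h$, then $\chi_h^k=(\phi_{h+1}^k)_+$. If they do not, the next action is $a^*$. The target satisfies

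$$
-\delta_h^k\le y-r-V^*_{h+1}(s')\le\chi_h^k.\tag{7}
$$

*Concentration.* For each entry and each $n\le K$, the Azuma–Hoeffding inequality and (3) give

$$
\Big|\sum_iw_{n,i}\big(r_i+V^*_{h+1}(s_i')-Q_h^*(s,a)\big)\Big|\le\sigma_n\tag{8}
$$

with probability at least $1-2\exp(-\iota)$.

Next fix $h$, and let $I_k$ indicate that there is no switch after step $h$ of episode $k$. Its mean is $p=1/(4H)$. Let $Z_k\in[0,H]$ be determined before this coin is drawn. The exponentials of $\sum_kZ_k(I_k-2p)/H$ and of $\sum_kZ_k(p/2-I_k)/H$ are supermartingales. By Ville's inequality, each of the following holds for all partial sums with probability at least $1-\exp(-\iota)$:

$$
\sum_kZ_k\le\left(1+\tfrac1H\right)\sum_kZ_k(1-I_k)+2H\iota,\tag{9}
$$

$$
\sum_kZ_k\le8H\Big(\sum_kZ_kI_k+H\iota\Big).\tag{10}
$$

We use at most $\iota+3$ such inequalities for each $h$. Together with (8), they all hold with probability at least $1-1/K$. We work on this event. Its complement adds at most $H^2$ to the regret.

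*Large errors are rare.* Let $n_k$ be the number of earlier updates of the entry chosen at step $h$ of episode $k$. If $n_k=0$, then $E_h^k\le H$, and this occurs at most $2SA$ times. Otherwise let $n=n_k$, with updates in episodes $k_1,\dots,k_n$. By (3) we have $\beta_n\le2b_n$, so (7) and (8) give

$$E_h^k\le3b_n+\sum_iw_{n,i}\,\chi_h^{k_i}.$$

For $\tau\ge0$ put $\tau_h=(H-h+1)\tau$. Subtract $\tau_h$, take positive parts and sum over $k$. Using (3), and then (9) with $Z_k=(\chi_h^k-\tau_{h+1})_+$, we get

$$
\sum_k(E_h^k-\tau_h)_+\le U(\tau)+\left(1+\tfrac1H\right)^2\sum_k(\phi_{h+1}^k-\tau_{h+1})_+,\tag{11}
$$

where

$$U(\tau)=2SAH+4H\iota+\max_h\sum_{k:\,n_k\ge1}(3b_{n_k}-\tau)_+.$$

For $\tau>0$, comparison with an integral gives $\sum_{n\le K}(3b_n-\tau)_+\le36H^3\iota/\tau+6\lambda\iota$. Now iterate (11), using $\phi\le E$ and $(1+1/H)^{2H}\le8$. For $t=H\tau\in(0,H]$ this yields

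$$
\sum_k(E_h^k-t)_+\le C_1SAH\iota\left(H^4/t+\lambda\right).\tag{12}
$$

Here and below, $C_1,C_2,C_3$ are absolute constants that do not depend on $C$.

Define the nondecreasing function

$$\psi(x)=2\min\left\{x_+^2/(H\iota),\ H^2x_+/\lambda\right\},$$

which is at most $H$ for $x\le H$. By (12), at most $C_1SAH\iota(H^4/t^2+\lambda/t)$ episodes have $E_h^k\in(2t,4t]$. Together they contribute at most $40C_1SAH^4\iota$ to $\sum_k\psi(E_h^k)$. At most $\iota$ dyadic values of $t$ cover $(1/K,H]$, and the remaining episodes contribute at most one. Hence

$$
\sum_k\psi(E_h^k)\le C_2SAH^4\iota^2.\tag{13}
$$

This bound does not involve $\lambda$, and it did not use optimism.

*Optimism.* We prove by induction over episodes that every entry with $n\ge1$ updates satisfies

$$
Q_h^X(s,a)\ge Q_h^*(s,a)+b_n/2.\tag{14}
$$

Assume this at the start of episodes $1,\dots,k$. In these episodes both tables satisfy $V^X\ge V^*$, so $\phi\ge0$ and $g\le E$.

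Suppose that a shortfall $\delta_h$ in one of them is positive. Then $h<H$, and the entry $Q^Y_{h+1}(s',a^*)$ has had $n\ge1$ updates. By Lemma 1,

$$\delta_h\le\alpha_nH\le2H^2/n.$$

On the other hand, this entry is below $V^*_{h+1}(s')$. So (14) forces $\mathrm{gap}_{h+1}(s',a^*)>\sigma_n+\lambda/n$. Eliminating $n$ between the two bounds gives

$$\delta_h\le\psi\big(\mathrm{gap}_{h+1}(s',a^*)\big).$$

Apply (10) to the right-hand side. When there is no switch it equals $\psi(g_{h+1})\le\psi(E_{h+1})$. By (13),

$$\sum_{k'\le k}\delta_h^{k'}\le C_3SAH^5\iota^2\le\frac\lambda{2H},$$

provided that $C\ge2C_3$. Every weight is at most $2H/n$, so these shortfalls lower an entry with $n$ updates by at most $\lambda/n$. By (7), (8) and $\beta_n\ge b_n$, at the start of episode $k+1$ the entry is at least

$$Q_h^*(s,a)+b_n-\sigma_n-\lambda/n=Q_h^*(s,a)+b_n/2.$$

This completes the induction.

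*Regret.* Since $\phi\ge0$, inequality (11) with $\tau=0$ reads

$$\sum_k(\phi_h^k+g_h^k)\le U(0)+\left(1+\tfrac1H\right)^2\sum_k\phi_{h+1}^k.$$

Multiplying by $(1+1/H)^{2(h-1)}$ and summing over $h$ gives $\sum_{k,h}g_h^k\le8HU(0)$. The Cauchy–Schwarz inequality gives $U(0)=O(\sqrt{H^3SAK\iota}+SA\lambda\iota)$, which proves the first bound. For the second, note that $g_h^k\le2(E_h^k-\Delta/2)_+$, and sum (12) over $h$ with $t=\Delta/2$. $\square$

## 4 Examples

Two simple repairs of averaging suggest themselves: raise the initial values, or remove the coin. Neither works. In both examples $H=2$.

### 4.1 High Initial Values

Consider a fork in which $u$ has one action that pays $1$ and $M$ bad actions that pay $0$, while $v$ pays $\epsilon\in(0,1/2)$. Use a constant rate $\alpha\le1/4$ and no bonus. For every $q\ge2$, Q-learning takes action 2 only finitely often, because its entry for action 1 never falls below one. Double Q-learning instead tends to settle for the return $\epsilon$.

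**Proposition 1.** *Under averaging, the probability that action 1 is taken only finitely often has limit inferior at least $1-2^{1-M}$ as $q\to\infty$.*

*Proof.* Here $\beta_n=q(1-\alpha)^n$. Let $l$ be the first index with $\beta_l<3$, let $i$ be the last with $\beta_i>1$, and let $j$ be the first with $\beta_j<\epsilon$. Then $l\le i<j$ and $\beta_i\le4/3$.

Say that a bad action has type $\mathsf A$ if its $j$th $\mathsf B$-coin precedes its $l$th $\mathsf A$-coin, and define type $\mathsf B$ symmetrically. As $q\to\infty$, we have $l\to\infty$ while $j-l$ stays bounded. So each of these disjoint events has probability tending to $1/2$. With probability tending to $1-2^{1-M}$, every bad action has a type and both types occur. Assume this.

The entries of the good action are at least one. An action of type $\mathsf A$ is never chosen after its $i$th $\mathsf A$-update, since $\beta_i+\beta_j<2$. Its $\mathsf A$-entry thus stays at least $\beta_i>1$.

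If $u$ is visited infinitely often, then so is the good action, whose entries almost surely tend to one. As it remains greedy, every action of type $\mathsf A$ eventually has an $\mathsf A$-entry below $3$, and hence a $\mathsf B$-entry of at most $\beta_j$. The same holds with the tables exchanged. Eventually each table selects a bad action of its own type, and both targets of $(s,1)$ are at most $\beta_j<\epsilon$. The entries of $(s,1)$ then fall below $\epsilon$, while those of $(s,2)$ never do. This is a contradiction. $\square$

### 4.2 Alternating Updates

In a deterministic fork the tables differ only because of the coin. If the coin is removed, reward noise takes its place.

**Proposition 2.** *Let $\alpha_n=3/(n+2)$, and let averaging update the tables in strict alternation at each state-action pair. Theorem 1 remains true, with other constants, if one reward of the MDP may be random.*

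*Proof.* Outside Lemma 3, the coins were only used to balance the counts. It therefore suffices to prove that lemma again. Now $W=1$.

Choose $i\in\{1,\dots,m\}$ to minimize $\beta_i+\frac18\sqrt{i/m}$, and put $\rho=\frac1{32}\sqrt{i/m}$. Then $\beta_i\le L+1/6$, and $\beta_k\ge\beta_i+\rho$ for $1\le k\le i/2$. Let the bad action pay $\rho(1+\xi)$, with a fair sign $\xi$. After $k\ge1$ updates, its entry in table $X$ is $\beta_k+\rho(1+G_k^X)$, where

$$G_k^X=\sum_{l\le k}l(l+1)\xi_l^X\Big/\sum_{l\le k}l(l+1).$$

By Kolmogorov's inequality there is an absolute $C_0\ge1$ such that, with probability at least $1/2$, we have $|G_k^{\mathsf A}|\le\gamma:=C_0/\sqrt i$ for all $i/2\le k\le i$. If $i$ exceeds an absolute constant, then $\gamma\le1/3$, and by the central limit theorem the independent event $G_i^{\mathsf B}<-5\gamma$ has probability bounded away from zero. In this case take $\theta=\beta_i+\rho(1-2\gamma)$ and $d=\rho\gamma$.

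For smaller $i$, use the event that the first $i$ signs are all positive for $\mathsf A$ and all negative for $\mathsf B$. Take $\theta=\beta_i+3\rho/2$ and $d=\rho/2$.

In both cases $d\ge1/(64\sqrt m)$ and $L+d\le\theta\le2-d$. Define $\mu$ and $\mu'$ as before. The $\mathsf A$-entry of the bad action is at least $\theta+d$ through its first $i$ updates. After $2i$ plays its entries sum to less than $2\theta$, so it is chosen at most $2m$ times.

At those visits put $z_t=2$. At a visit where good is chosen after $k$ earlier plays, put $z_t=e_{\lfloor k/2\rfloor}$. Lemma 2 and the cap give (5), with $Z\le4m+2\Lambda$. Using $w_{n,i}\le3/n$ in place of Chebyshev's sum inequality, the average of $(s,1)$ after $N$ plays is at most

$$F_{\theta-d/2}(K)+(4\Lambda+24Z)/N<F_{\theta-d/4}(K).$$

Action 1 is not taken again, although its advantage is at least $d/4$. $\square$

## 5 Discussion

The underestimation in Theorem 1 differs from the one described in [1]. There, two independent tables sometimes confuse actions of similar value. Here the bad action can be far worse than the good one, and the agent in $u$ chooses correctly. The error lies only in the value passed back to the previous state. Optimism keeps the bad action level with the good one, and acting on the average makes its two errors cancel, so the agent sees no reason to correct them.

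The effect also differs from the negative bias of adaptively collected sample means [13, 14], where an action is dropped after unlucky rewards. In Theorem 1 the rewards are deterministic, and no entry in $u$ is ever below its true value.

Our lower bounds concern regular tunings and greedy behavior, so that optimism is the only source of exploration. They do not contradict the convergence theorem of [1], which assumes that all actions are sampled infinitely often. They do not cover added $\epsilon$-greedy exploration, or Double DQN [18], whose second estimator is a delayed copy of the first.

Theorem 3 matches the leading terms of [6, 7], with a larger additive term. It shows that the double estimator is compatible with efficient exploration. It does not show an advantage over Q-learning, and it does not reach the optimal dependence on $H$ obtained with variance reduction [19].

## 6 Conclusion

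Whether Double Q-learning can explore by optimism depends on how its tables choose the actions. If it acts on their average, every regular tuning with vanishing bonuses can settle on a suboptimal policy, and the best regret exponent is exactly $2/3$. If each table acts on its own values and then usually hands over to the other, the same update has regret exponent $1/2$.

**Future work** It is open whether the hand-over rule needs the extra bonus $\lambda/n$, and whether it can be combined with variance reduction. It would also be useful to know whether the effect in Lemma 2 occurs in larger ensembles that act on their mean, or with function approximation.
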